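# A short derivation of the computational cost of the selection and crossover algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Isomura showed, in a Gaussian sampling model, that selection and crossover finds an approximate global minimum of a random cost function on $N$ binary variables in about $3\lambda^N$ evaluations, with an explicit $\lambda<2$. This work gives a short proof of that theorem, with the same $\lambda$ and for arbitrary variances of the coefficients. The proof consists of one covariance identity and one union bound. It removes the original assumption on how the gain from selection is shared among terms of different orders. We also examine the sampling model itself. For cost functions of bounded order and subexponential sample sizes, its prediction holds with no modelling assumption. At sample size $\lambda^N$, a counterexample shows that the Gaussian treatment of the offspring cannot be removed from the theorem.

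## 1 Introduction

Offspring resemble their parents, and this resemblance is what makes selection useful. Quantitative genetics measures it by regressing the mean of the offspring on the values of the parents [1, 2]. Interactions among many genes are inherited less well than interactions among few [2, 3]. The same question arises in optimization: how much of the low cost of two good states survives a crossover?

Isomura [4] studied this question for polynomials with independent Gaussian coefficients. The main result, Theorem 4 of [4], is that selection and crossover lowers the cost of a global search from $2^N$ to about $3\lambda^N$ when sampled costs are treated as independent Gaussian variables. The derivation expands the offspring's cost by order in the coordinates where the parents differ, and sums the variances with Vandermonde's identity. It then discards the odd orders and assumes that the even orders share the gain from selection in proportion to their variances. A sequel [5] treats biased crossover, again through a Gaussian approximation. I know of no other derivation.

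This work proves the theorem without the expansion and without the proportionality assumption. We regress the offspring's mean on the parents' costs. The parents are already as extreme as a union bound permits, which leaves no room for a large residual. The regression is the classical one of [1, 2]. The second step is an elementary form of the planting argument for random optimization problems [6, 7], and a related trade-off between squared Gaussian extremes appears in [8].

Sections 2 and 3 contain the whole proof. Section 4, on which the proof does not rely, compares the model with the algorithm run on actual costs.

## 2 Methods

### 2.1 System and cost function

Let $N$ be even and $X=\{-1,1\}^N$. Writing $u_S=\prod_{i\in S}u_i$, the cost function is

$$
F(u)=\sum_{\emptyset\ne S\subseteq\{1,\dots,N\}}a_Su_S,\qquad a_S\sim\mathcal N[0,\sigma_{|S|}^2],\qquad \sum_{\alpha=1}^N\binom N\alpha\sigma_\alpha^2=1 .
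$$

The coefficients are independent, and their variances may depend on $N$. Let $\mathrm E_A$ denote expectation over the coefficients. For fixed states $u,v$, let $r(u,v)=\mathrm E_A[F(u)F(v)]$, and let $d(u,v)$ be their Hamming distance. Put

$$
\eta_d=\sum_{\beta=1}^{N-d}\binom{N-d}{\beta}\sigma_\beta^2,\qquad \eta=\eta_{N/2},\qquad g=\left(2\eta+\sqrt{1-\eta}\right)^2,\qquad \lambda=2^{1/g}.
$$

Both $N$ and the sample size $M$ tend to infinity. We write $t=\sqrt{2\log M}$ and $T=\sqrt{2N\log2}$. For random quantities, $o(1)$ means convergence to zero in probability.

### 2.2 Approximate global minimum and random search

The unit Gaussian distribution function satisfies $\Phi(-\theta t)=M^{-\theta^2+o(1)}$ for fixed $\theta>0$. Hence $(1-\Phi(-\theta t))^M$ tends to $0$ if $\theta<1$ and to $1$ if $\theta>1$. The minimum of $M$ independent samples from $\mathcal N[\mu,\sigma^2]$ is therefore

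$$
\mu-(1+o(1))\,\sigma t. \tag{1}
$$

For $2^N$ unit Gaussian samples this is $-(1+o(1))T$. Following [4, Eq. (11)], we say that a search attains an *approximate global minimum* if it finds a cost at most $-(1-o(1))T$.

### 2.3 Algorithm and sampling model

The algorithm draws two pools, each of $M$ independent uniform states. The best members $x$ and $y$ of the two pools are the parents. Let $Z(u,v)$ be the set of states that agree with $u$ and $v$ wherever these two agree. The algorithm draws $M$ offspring independently and uniformly from $Z(x,y)$, and returns the best state seen. It uses $3M$ evaluations.

For fixed $u,v$, define the mean and the expected variance of the cost over $Z=Z(u,v)$:

$$
C_0(u,v)=\mathrm E_{z\in Z}[F(z)],\qquad V(u,v)=\mathrm E_A\big[\mathrm{Var}_{z\in Z}[F(z)]\big].
$$

We keep the following two assumptions of [4].

**(A1) Parents.** The parents' costs obey (1), they are asymptotically uncorrelated, and their distance may be replaced by $N/2$:

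$$
F(x),F(y)=-(1+o(1))t,\qquad r(x,y)=o(1),\qquad \eta_{d(x,y)}=\eta+o(1).
$$

**(A2) Offspring.** The costs of the $M$ offspring are modelled as independent samples from the Gaussian distribution with mean $C_0(x,y)$ and variance $V(x,y)$.

In [4], (A1) is used at the start of Section 3.1 and in Eqs. (21) and (24). Assumption (A2) is the Laplace assumption and independent sampling of Theorem 3 there. We do not use the proportionality assumption [4, Eq. (22)] or any result of that paper.

## 3 Theory on the computational cost of the selection and crossover algorithm

### 3.1 Distribution of a crossover of two favorable states

Fix $u,v$, and write $d=d(u,v)$ and $r=r(u,v)$. Averaging over $Z(u,v)$ removes every monomial that contains a coordinate where $u$ and $v$ differ. The other monomials are constant on $Z(u,v)$. Thus, for each $z\in Z(u,v)$, the variables $C_0$ and $F(z)-C_0$ involve disjoint sets of coefficients, and

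$$
\mathrm{Cov}[C_0,F(z)]=\mathrm{Var}[C_0]=\eta_d. \tag{2}
$$

Hence $\mathrm E_A[(F(z)-C_0)^2]=1-\eta_d$. Averaging over $z$ gives $V=1-\eta_d$.

The states $u$ and $v$ themselves lie in $Z(u,v)$. So $H=F(u)+F(v)$, which has variance $2+2r$, has covariance $2\eta_d$ with $C_0$. If $r>-1$, Gaussian regression gives

$$
C_0=\frac{\eta_d}{1+r}\,H+W, \tag{3}
$$

where $W$ is a centered Gaussian variable, independent of $H$, with variance at most $1$.

It remains to show that selection does not make $W$ large. The sum of the squares of two independent unit Gaussian variables exceeds $s$ with probability $e^{-s/2}$. Therefore the inequality

$$
\frac{H^2}{2+2r}+W^2\le 2t^2+2t \tag{4}
$$

fails with probability at most $e^{-t^2-t}=M^{-2}e^{-t}$. The pools are independent of $F$ and offer $M^2$ pairs. With probability at least $1-e^{-t}$, (4) thus holds for all of these pairs that have $r>-1$.

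For the selected pair, (A1) says that the first term in (4) is already $(2+o(1))t^2$. Hence $W=o(t)$, and (3) gives the following theorem.

***Theorem 1: mean and variance of crossovers.*** *Under (A1),*

$$
C_0(x,y)=-(2\eta+o(1))\,t,\qquad V(x,y)=1-\eta+o(1).
$$

In [4] the mean is also averaged over cost functions, which changes nothing. Indeed, $|C_0(x,y)|$ is at most the largest modulus of $M^2$ centered Gaussian variables of variance at most $1$. So $C_0(x,y)/t$ is bounded in $L^2$, and its expectation is also $-2\eta+o(1)$.

### 3.2 Computational cost

By (A2), Theorem 1 and (1), the best offspring has cost $-(2\eta+\sqrt{1-\eta}+o(1))t$. Since $\sqrt{1-\eta}\ge1-\eta$,

$$
g=1-\eta+4\eta\left(\eta+\sqrt{1-\eta}\right)\ge1+3\eta .
$$

So the parents do no better than the best offspring to leading order, and $\lambda<2$ if $\eta>0$. Finally, $\sqrt g\,t/T=\sqrt{\log M/\log\lambda^N}$. This proves the main theorem.

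***Theorem 2: computational cost of selection and crossover (Theorem 4 of [4]).*** *Under (A1) and (A2), the algorithm returns the cost $-(\sqrt g+o(1))\sqrt{2\log M}$. It attains an approximate global minimum if and only if $\log M\ge(1-o(1))N\log\lambda$. In particular, $M=\lceil\lambda^N\rceil$ suffices, for a total of*

$$
3\lceil\lambda^N\rceil\ \text{ evaluations},\qquad \lambda=2^{1/(2\eta+\sqrt{1-\eta})^2},
$$

*and no smaller exponential rate suffices. Moreover, $\lambda<2$ whenever $\eta>0$.*

As in [4], the threshold is determined to leading order in the exponent, and the factor $3$ counts the three batches of samples. The condition $\eta>0$ is implicit there, since $\eta=0$ gives $\lambda=2$.

## 4 Results without the sampling model

We now drop (A1) and (A2), and evaluate every state by its actual cost. We use two standard facts about centered Gaussian vectors $G,G'\in\mathbb R^n$.

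- **Sudakov–Fernique inequality** [9, Theorem 2.2.3]. If $\mathrm E(G_k-G_l)^2\le\mathrm E(G'_k-G'_l)^2$ for all $k,l$, then $\mathrm E\min G\ge\mathrm E\min G'$.
- **Gaussian concentration** [10, Theorem 5.8]. If all variances are at most $1$, then $\mathrm{Prob}[|\min G-\mathrm E\min G|\ge s]\le2e^{-s^2/2}$ for $s\ge0$.

Suppose that $n\to\infty$, all variances are at most $1$, and $2a\le\mathrm E(G_k-G_l)^2\le2b$ for $k\ne l$, with $a,b$ nonnegative and bounded. Comparison with independent variables, together with (1) and concentration, gives

$$
\sqrt a-o(1)\le\frac{-\mathrm E\min G}{\sqrt{2\log n}}\le\sqrt b+o(1). \tag{5}
$$

The same bounds hold with $\min G$ in place of its expectation. Below, $q(u,v)=u\cdot v/N$ denotes the overlap of two states.

### 4.1 Subexponential sample sizes

Sparse random samples from a spin glass are known to behave like independent variables [11]. Here we need a leading-order statement of this kind that survives the selection of parents.

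Let $\sigma_\alpha=0$ for $\alpha>K$, with $K$ fixed, and let $\log M=o(N)$. Put $\xi(q)=\sum_\alpha\binom N\alpha\sigma_\alpha^2q^\alpha$, which is $K$-Lipschitz on $[-1,1]$ and vanishes at $0$. Sampling at most $K$ coordinates with or without replacement gives laws at total variation distance $O(1/N)$. Hence

$$
r(u,v)=\xi(q(u,v))+O(1/N),\qquad \eta=\xi(1/2)+O(1/N). \tag{6}
$$

Draw $M$ independent uniform crossover masks in advance, each specifying which parent supplies each coordinate. Apply them to all $M^2$ candidate pairs. The algorithm evaluates the offspring of the winning pair.

The overlap of two pool members has mean $0$. The overlap of an offspring with either of its parents, or with a sibling, has mean $1/2$. There are $O(M^4)$ such overlaps, each an average of $N$ independent signs. By Hoeffding's inequality, each deviates from its mean by more than $\sqrt{10\log M/N}=o(1)$ with probability at most $2M^{-5}$. We may therefore fix pools and masks for which no such deviation occurs. By (6), the corresponding covariances are uniformly $o(1)$ and $\eta+o(1)$. In particular, (5) gives $F(x),F(y)=-(1+o(1))t$.

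For a candidate pair $u,v$ with offspring $z^1,\dots,z^M$, regress on $H=F(u)+F(v)$:

$$
F(z^k)=b_kH+R_k,\qquad b_k=\frac{r(z^k,u)+r(z^k,v)}{2+2r(u,v)}=\eta+o(1).
$$

The vector $R$ is independent of $H$ and has variances at most $1$. For $k\ne l$,

$$
\mathrm E(R_k-R_l)^2=2-2r(z^k,z^l)-(b_k-b_l)^2\,\mathrm{Var}[H]=2(1-\eta)+o(1).
$$

By (5), $\mathrm E\min R=-(\sqrt{1-\eta}+o(1))t$, uniformly over the pairs.

Fix $0<\varepsilon<1$ and put $\delta=\varepsilon^2/8$. By independence and concentration, the probability that some pair has both $H\le-2(1-\delta)t$ and $|\min R-\mathrm E\min R|\ge\varepsilon t$ is at most

$$
M^2\cdot M^{-2(1-\delta)^2+o(1)}\cdot2M^{-\varepsilon^2}\le M^{-\varepsilon^2/2+o(1)}\to0 .
$$

The winning pair has $H=-(2+o(1))t$, so it has $\min R=-(\sqrt{1-\eta}+o(1))t$. We have proved the following theorem.

***Theorem 3: gain on actual costs.*** *Suppose that $F$ has bounded order and $\log M=o(N)$. Then the best offspring has actual cost $-(\sqrt g+o(1))\sqrt{2\log M}$. To leading order, this is the outcome of a random search with $M^g$ samples.*

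### 4.2 Exponential sample sizes

Parents at distance $N/2$ have only $2^{N/2}$ possible offspring. When $g<2$, this is fewer than the $\lambda^N$ independent samples that (A2) grants. We show that this is a real obstruction, even when distinct states have nearly independent costs.

Suppose that $|r(u,v)|\le0.01$ for all $u\ne v$, and that $M\le2^N$. Each of the first $\lfloor M/2\rfloor$ draws in a pool is new with conditional probability at least $1/2$. With probability tending to $1$, each pool therefore contains at least $M/5$ distinct states, and (5) gives $F(x),F(y)\le-0.99t$.

For distinct $u,v,z$, the covariance matrix of $G=(F(u),F(v),F(z))$ has eigenvalues at most $1.02$. Put $h=(0.99t,\,0.99t,\,0.9T)$. If $G\le-h$ in every coordinate, then $h\cdot G\le-|h|^2$. This has probability at most

$$
e^{-|h|^2/2.04}\le M^{-1.92}\,2^{-0.79N}.
$$

The expected number of triples consisting of a candidate pair $u,v$ and a state $z\in Z(u,v)$ is $M^2(3/2)^N\le M^2\,2^{0.59N}$. So the probability that some such triple of distinct states has $G\le-h$ is at most $M^{0.08}2^{-0.2N}\to0$. A union bound also shows that all pool members have cost at least $-(1+o(1))t$. This gives the following theorem.

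***Theorem 4: limit of a single pair of parents.*** *Suppose that $|r(u,v)|\le0.01$ for all $u\ne v$, and that $M\le2^N$. With probability tending to $1$, every state of $Z(x,y)\setminus\{x,y\}$ has cost above $-0.9T$. On actual costs, the algorithm therefore attains an approximate global minimum only if $M=2^{N-o(N)}$.*

Supplementary Methods S1 gives a cost function of this kind for which the level $-(1+o(1))T$ is attained, $\lambda$ stays bounded away from $2$, and (A1) holds at $M=\lceil\lambda^N\rceil$. Thus Theorem 2 becomes false if (A2) is deleted.

## 5 Discussion and conclusion

The constant $\lambda$ comes from the single identity (2). Applied to the offspring, it gives the variance $1-\eta$. Applied to the two parents, it gives the regression coefficient $\eta$ for each. The bound (4) shows that selection adds nothing to this regression at leading order, so no assumption about the sharing of the gain is needed.

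The cost $3\lambda^N$ is a theorem about the Gaussian sampling model, both here and in [4]. It is not an unconditional running-time bound. On actual costs, the gain $g$ is correct for bounded order and subexponential sample sizes, but one pair of parents can run out of offspring before the global minimum is reached. Theorem 4 does not address algorithms that use many pairs or several generations.

## References

[1] Fisher RA (1918) The correlation between relatives on the supposition of Mendelian inheritance. *Trans R Soc Edinb*, 52:399–433.

[2] Kempthorne O (1954) The correlation between relatives in a random mating population. *Proc R Soc Lond B*, 143:103–113.

[3] Neher RA, Vucelja M, Mézard M & Shraiman BI (2012) Emergence of clones in sexual populations. arXiv:1205.2059.

[4] Isomura T (2019) Computational cost for determining an approximate global minimum using the selection and crossover algorithm. arXiv:1905.10017.

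[5] Isomura T (2021) Quadratic speedup of global search using a biased crossover of two good solutions. arXiv:2111.07680.

[6] Achlioptas D & Coja-Oghlan A (2008) Algorithmic barriers from phase transitions. *Proc 49th IEEE FOCS*, 793–802.

[7] El Alaoui A, Montanari A & Sellke M (2023) Shattering in pure spherical spin glasses. arXiv:2307.04659.

[8] Chatterjee S, Dembo A & Ding J (2013) On level sets of Gaussian fields. arXiv:1310.5175.

[9] Adler RJ & Taylor JE (2007) *Random Fields and Geometry*. Springer.

[10] Boucheron S, Lugosi G & Massart P (2013) *Concentration Inequalities*. Oxford University Press.

[11] Ben Arous G, Gayrard V & Kuptsov A (2006) A new REM conjecture. arXiv:math/0612373.

[12] Derrida B (1981) Random-energy model: an exactly solvable model of disordered systems. *Phys Rev B*, 24:2613–2626.

[13] Frieze AM (1990) On the independence number of random graphs. *Discrete Math*, 81:171–175.

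## Supplementary Methods

### S1. A cost function for which (A1) holds and (A2) cannot be removed

We add a weak quadratic term to a centered random energy model [12]. Let $c=1/200$ and

$$
\sigma_\alpha^2=\frac{1-c}{2^N-1}+\frac{c\,\mathbf 1_{\{\alpha=2\}}}{\binom N2}.
$$

For $u\ne v$ with overlap $q$,

$$
r(u,v)=c\,\frac{Nq^2-1}{N-1}-\frac{1-c}{2^N-1}\le cq^2,\qquad \eta_d=c\left(1-\frac dN\right)^2+O\!\left(\frac1N+2^{-d}\right). \tag{7}
$$

So Theorem 4 applies for large $N$. Also $\eta\to c/4$, and $\lambda$ tends to a limit below $2$.

Let $M\le2^N$, so that $t^2\le2N$. For $u\ne v$ and $0\le s\le t$, the Gaussian tail bound for $F(u)+F(v)$ and the inequality $1/(1+r)\ge1-r$ give

$$
\mathrm{Prob}[F(u),F(v)\le-s]\le e^{-s^2/(1+r)}\le e^{-s^2+Nq^2/100}. \tag{8}
$$

For independent uniform $u,v$ and a unit Gaussian variable $\gamma$,

$$
\mathrm E\,e^{Nq^2/4}=\mathrm E\cosh^N\!\left(\gamma/\sqrt{2N}\right)\le\mathrm E\,e^{\gamma^2/4}=\sqrt2. \tag{9}
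$$

**Costs of the parents.** We combine a second moment bound with concentration, as in [13]. Let $Y$ count the draws in the first pool with cost at most $-t$. For large $M$, we have $\mathrm E_AY=M\Phi(-t)\ge1/(3t)$. Separating equal indices, repeated states and distinct states, (8) and (9) give

$$
\mathrm E\,Y^2\le1+M2^{-N}+\sqrt2<4 .
$$

By Markov's inequality, the pool satisfies $\mathrm E_AY^2\le t$ with probability tending to $1$. For such a pool, the Cauchy–Schwarz inequality gives $\mathrm{Prob}[F(x)\le-t]\ge1/(9t^3)$. Concentration then forces $\mathrm E_AF(x)\le-t+\sqrt{2\log(18t^3)}$, and hence $F(x)\le-(1-o(1))t$. A union bound gives the reverse inequality, and the same argument applies to $y$. The case $M=2^N$ shows that the level $-(1+o(1))T$ is attained.

**Overlap of the parents.** Now take $M=\lceil\lambda^N\rceil$ and fix $\varepsilon>0$. By (8) and (9), the expected number of candidate pairs with $|q|>\varepsilon$ and both costs at most $-(1-\delta)t$ is at most

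$$
\sqrt2\,M^{4\delta}e^{-0.24N\varepsilon^2}+M^{1+2\delta}2^{-N}.
$$

The second term accounts for pairs of equal states. Both terms tend to $0$ for a small enough fixed $\delta>0$. Hence $q(x,y)=o(1)$, and (7) gives the remaining two parts of (A1). Nevertheless, by Theorem 4, the algorithm run on actual costs with this $M$ does not attain an approximate global minimum.
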